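\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\FF}{\mathscr{F}}
\newcommand{\err}{\widetilde{\Theta}}

\begin{document}
\title{A Short Proof of the Convergence of the Distributed SG Algorithm
Under Cooperative Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gan and Liu proved that their distributed stochastic gradient (SG) algorithm
is strongly consistent, with a logarithmic rate, when the condition number of
the pooled information matrix is $O((\log\|R_k\|)^{1/3})$, where $\|R_k\|$
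measures the accumulated energy of the regressors. This paper gives a short
proof of that theorem. Adding the normalized information matrix to a multiple
of the identity produces a Lyapunov function that contracts at each step.
Consistency and the rate then follow together from the almost supermartingale
theorem. The same proof allows the exponent $1/3$ to be replaced by $1$ and
improves the rate. An example shows that the exponent $1$ and the form of the
rates cannot be improved.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecursive} estimation over a sensor network is useful when no
single sensor sees enough of an unknown parameter to identify it. If the
sensors operate in feedback loops, their regressors need not be independent,
stationary or persistently exciting. One therefore looks for convergence
conditions that involve only the sample path of the pooled information matrix.

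For a single sensor, this theory is due to Chen and Guo. Let $r_k$ be the
accumulated energy of the regressors, and suppose that the information matrix
has condition number $O((\log r_k)^\alpha)$. The SG algorithm is strongly
consistent for $\alpha\le1/3$, and may fail for $\alpha>1$
(see \cite{CG85,CG86,Guo}). Chen and Guo conjectured that $\alpha\le1$
suffices. Yao and Zhang \cite{YZ} recently proved this for $\alpha<1$ and left
$\alpha=1$ open. They bound the transition matrix on blocks that end when
$r_k$ reaches successive factorials, by means of a triangular matrix of
correlations between regressors. For the noise they rely on the results of
Chen and Guo.

For networks, Gan and Liu \cite{GL} introduced a distributed SG algorithm and
proved its consistency and a logarithmic rate under a cooperative condition
with $\alpha=1/3$. Their proof changes the time scale, cuts it into blocks,
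estimates the extreme eigenvalues on each block, and applies two lemmas of Guo
on matrix products. The noise is treated by summation by parts, and the rate
requires further estimates of determinants and inverse transition matrices.
The arguments in \cite{GL} and \cite{YZ} both use blocks because the Euclidean
norm of the transition matrix need not decrease in a single step.

In this paper we change the norm, so that blocks are no longer needed. The
contributions are the following.

($i$) We prove the main theorem of \cite{GL}, that is, Theorem 3.2 with its
Corollary 3.1 and the rate in Theorem 4.1 of that paper, under the same
hypotheses. The proof consists of two elementary lemmas, each about a single
time step, one application of the Robbins--Siegmund theorem, and the
comparison of a sum with an integral. No result of \cite{GL} or \cite{YZ} is
used.

($ii$) With no extra work, the proof covers all $\alpha\le1$. For one sensor
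this includes the boundary case left open in \cite{YZ}.

($iii$) For $\alpha=1/3$ the rate improves from $(\log\|R_k\|)^{-\delta_1}$ to
$\exp\{-\delta(\log\|R_k\|)^{2/3}\}$, which is optimal up to the value of
$\delta$.

Several ideas come from earlier work. Making a weak Lyapunov function strict
by adding an auxiliary term is a known technique for deterministic,
persistently excited systems \cite{LPPT,MM}. There the added term is often a
discounted integral of future regressors. Ours uses only the past, so it is
adapted to the data. It is the Lyapunov function of least squares \cite{LW},
divided by the trace of the information matrix. Weighting the SG gains by
$r_k$ to recover the information matrix is an idea used in \cite{YZ}. The
way the graph enters Lemma \ref{gain} is a one-step form of
\cite[Lemma 3.4]{GL}. What we add is the contraction in Lemma \ref{contract}
and its use for the transition matrix and the noise together.

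Section \ref{problem} recalls the algorithm and the assumptions. Section
\ref{conv} proves an error bound that needs no excitation, and Section
\ref{rate} deduces the main theorem. Section \ref{example} shows that the
theorem is sharp, and Section \ref{concl} concludes. The Appendix, which the
main proof does not use, gives a short proof of the consistency criterion in
\cite[Theorem 3.1]{GL}.

\section{Problem Formulation}\label{problem}

\subsection{Some Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
$\otimes$ for the Kronecker product. For symmetric matrices, $A\le B$ means
that $B-A$ is nonnegative definite.

The $n$ sensors are the nodes of an undirected graph $\mathscr G$. Its weight
matrix $\mathcal A=(a_{ij})$ is symmetric and stochastic, and $a_{ij}>0$
exactly when $i=j$ or $i$ and $j$ are adjacent. The Laplacian
$L=I_n-\mathcal A$ satisfies $0\le L\le2I_n$. Put $\LL=L\otimes I_m$.

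Suppose that $\mathscr G$ is connected and that the integer $Q$ is at least
its diameter. Any two nodes are then joined by a walk of length $Q$, loops
being allowed, so
\begin{equation}\label{a}
a\triangleq\min_{i,j}\,(\mathcal A^Q)_{ij}>0 .
\end{equation}
Moreover, there is a constant $\kappa$ such that every
$v=\col\{v^1,\dots,v^n\}\in\mathbb R^{mn}$ satisfies
\begin{equation}\label{gap}
\|v^l-v^i\|\le\kappa\|\LL v\|,\qquad 1\le i,l\le n .
\end{equation}
Indeed, the kernel of $\LL$ consists of the vectors whose blocks are all
equal, so the linear map $v\mapsto v^l-v^i$ vanishes on it and factors through
$\LL$.

The only outside result needed for the main theorem is the following case of
the almost supermartingale theorem.

\begin{lemma}[Robbins and Siegmund \cite{RS}]\label{RS}
Let $\{U_k\}$ be finite nonnegative random variables adapted to a filtration
$\{\FF_k\}$. Then $U_k$ converges to a finite limit almost surely (a.s.) on
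the event
\[
\Big\{\sum_k\big(E(U_{k+1}|\FF_k)-U_k\big)^+<\infty\Big\}.
\]
\end{lemma}

\subsection{Distributed SG Algorithm}

Sensor $i$ observes
\[
y^i_{k+1}=\theta^T\varphi^i_k+\varepsilon^i_{k+1},\qquad k\ge0,
\]
where $\theta\in\mathbb R^m$ is unknown, $\varphi^i_k\in\mathbb R^m$ is a
random regressor and $\varepsilon^i_{k+1}$ is noise. The algorithm of
\cite{GL} starts from arbitrary given vectors $\hat\theta^i_0$ and has step
sizes $\mu,\nu\in(0,1)$. At time $k$, after $Q$ rounds of averaging with its
neighbors, sensor $i$ holds
\[
r^i_k=1+\sum_{j=1}^k\|\varphi^i_j\|^2,\qquad
x^i_k=\sum_{l=1}^n(\mathcal A^Q)_{il}\frac{\|\varphi^l_k\|^2}{r^l_k}.
\]
It then forms $z^i_k=x^i_k\sum_la_{il}(\hat\theta^i_k-\hat\theta^l_k)$ and
updates
\[
\hat\theta^i_{k+1}=\hat\theta^i_k
+\mu\frac{\varphi^i_k}{r^i_k}\big(y^i_{k+1}-(\varphi^i_k)^T\hat\theta^i_k\big)
-\mu\nu\sum_{l=1}^na_{il}(z^i_k-z^l_k).
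\]

Let $R_k=\diag\{r^i_k\}$, $X_k=\diag\{x^i_k\}$ and
$\Xi_k=(\varepsilon^1_k,\dots,\varepsilon^n_k)$. With blocks indexed by
$i=1,\dots,n$, define
\[
A_k=\diag\Big\{\frac{\varphi^i_k(\varphi^i_k)^T}{r^i_k}\Big\},\qquad
G_k=A_k+\nu\LL(X_k\otimes I_m)\LL,\qquad
w_{k+1}=-\mu\col\Big\{\frac{\varphi^i_k\varepsilon^i_{k+1}}{r^i_k}\Big\}.
\]
Since $\LL$ annihilates $\col\{\theta,\dots,\theta\}$, the error
$\err_k=\col\{\theta-\hat\theta^i_k\}$ obeys
\begin{equation}\label{error}
\err_{k+1}=(I-\mu G_k)\err_k+w_{k+1}.
\end{equation}
Its transition matrix is given by $\Psi(j,j)=I$ and
$\Psi(k+1,j)=(I-\mu G_k)\Psi(k,j)$. The pooled information matrix and its
trace are
\[
P_k=\frac nmI_m+\sum_{i=1}^n\sum_{j=1}^k\varphi^i_j(\varphi^i_j)^T,\qquad
\rho_k=\tr P_k=\tr R_k\ge\|R_k\|\ge1 .
\]

The assumptions below are those of \cite{GL}, except that $\alpha=1/3$ and
$\mu(1+4\nu)<1$ there. They are required to hold a.s. The constants $\gamma$,
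$N$, $K_0$, $c_0$, $\varepsilon$, and those implied by $O(\cdot)$, may depend
on the sample point.

\begin{assumption}\label{A1}
The graph $\mathscr G$ is connected, $Q$ is at least its diameter, and
$\mu(1+4\nu)\le1$. There is $\gamma<\infty$ such that
$\max_ir^i_k\le\gamma\min_ir^i_k$ for all $k$.
\end{assumption}

\begin{assumption}[Cooperative excitation with exponent $\alpha$]\label{A2}
We have $\|R_k\|\to\infty$, and
$\limsup_kr^{i_1}_k/r^{i_1}_{k-1}<\infty$ for some sensor $i_1$. There are
$N$ and $K_0$ such that
\[
\frac{\lambda_{\max}(P_k)}{\lambda_{\min}(P_k)}\le N(\log\|R_k\|)^\alpha,
\qquad k\ge K_0 .
\]
\end{assumption}

\begin{assumption}\label{A3}
Let $\FF_k=\sigma\{\varphi^i_j,\varepsilon^i_j:1\le i\le n,\ j\le k\}$. There
are $c_0>0$ and $\varepsilon\in[0,1)$ such that, for all $k$,
\[
E(\Xi_{k+1}|\FF_k)=0,\qquad
E(\|\Xi_{k+1}\|^2|\FF_k)\le c_0\|R_k\|^\varepsilon .
\]
\end{assumption}

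\section{Convergence of the Distributed SG Algorithm}\label{conv}

We work with the normalized quantities
\[
H_k=\frac{I_n\otimes P_k}{\rho_k},\qquad
h_k=\lambda_{\min}(H_k),\qquad
\Delta_k=\frac{\rho_k-\rho_{k-1}}{\rho_k}
=\frac1{\rho_k}\sum_{i=1}^n\|\varphi^i_k\|^2\quad(k\ge1).
\]
Thus $0<h_kI\le H_k\le I$ and $0\le\Delta_k<1$. Assumption \ref{A1} gives
\begin{equation}\label{r}
\rho_k/(n\gamma)\le r^i_k\le\rho_k .
\end{equation}
The first lemma says that the gain $\mu G_k$ is at most of order $\Delta_k$,
and that a fixed multiple of it dominates the new information entering $H_k$.

\begin{lemma}\label{gain}
Let Assumption \ref{A1} hold, and put $b=n\mu^{-1}(1+\kappa^2/(\nu a))$. For
all $k\ge1$,
\begin{gather}
0\le\mu G_k\le\min\{1,n\gamma\Delta_k\}\,I,\label{upper}\\
H_k\le(1-\Delta_k)H_{k-1}+b\,\mu G_k .\label{lower}
\end{gather}
\end{lemma}

\textbf{Proof.}
Clearly $G_k\ge0$. Let $p=\|A_k\|=\max_i\|\varphi^i_k\|^2/r^i_k$. Then
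$p\le1$, and $p\le n\gamma\Delta_k$ by (\ref{r}). Since $x^i_k\le p$ and
$\|\LL\|\le2$, we have $\|\mu G_k\|\le\mu(1+4\nu)p\le p$. This proves
(\ref{upper}).

Let $v=\col\{v^1,\dots,v^n\}$. By (\ref{a}) and (\ref{r}),
$x^i_k\ge a\Delta_k$ for every $i$. Hence
\[
\rho_k\,v^TG_kv\ge\sum_{i=1}^ns_i,\qquad
s_i\triangleq\big((\varphi^i_k)^Tv^i\big)^2
+\nu a\|\varphi^i_k\|^2\|\LL v\|^2 .
\]
By (\ref{gap}) and the Cauchy--Schwarz inequality, for all $i$ and $l$,
\[
\big((\varphi^i_k)^Tv^l\big)^2
\le\big(|(\varphi^i_k)^Tv^i|+\kappa\|\varphi^i_k\|\|\LL v\|\big)^2
\le\Big(1+\frac{\kappa^2}{\nu a}\Big)s_i .
\]
Summing over $i$ and $l$ gives $I_n\otimes(P_k-P_{k-1})\le b\mu\rho_kG_k$.
Division by $\rho_k$ yields (\ref{lower}), because
$\rho_{k-1}/\rho_k=1-\Delta_k$. \hfill$\blacksquare$

For a number $\beta\ge1$, define the Lyapunov matrix and the constant
\begin{equation}\label{M}
M_k=\beta I+H_k,\qquad c=\frac1{2(\beta+1)} .
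\end{equation}
Note that $\beta I\le M_k\le(\beta+1)I$. The next lemma is the key step.

\begin{lemma}\label{contract}
Let Assumption \ref{A1} hold. At each sample point where
$\beta\ge b+2n\gamma$, we have for all $k\ge1$
\begin{equation}\label{key}
(I-\mu G_k)M_k(I-\mu G_k)\le(1-c\,\Delta_kh_{k-1})M_{k-1}.
\end{equation}
\end{lemma}

\textbf{Proof.}
Write $C=\mu G_k$, $\Delta=\Delta_k$ and $H=H_{k-1}$. If $\Delta=0$, then
$C=0$ and $M_k=M_{k-1}$, so assume $\Delta>0$. Fix a vector $v$, and put
$u=v-Cv$ and $e=v^TCv$. Diagonalizing $C$ and using (\ref{upper}), we get
\begin{equation}\label{three}
\|u\|^2\le\|v\|^2-e,\qquad u^TCu\le e,\qquad\|Cv\|^2\le n\gamma\Delta e .
\end{equation}
Young's inequality and $0\le H\le I$ give
\[
u^THu\le\Big(1+\frac\Delta2\Big)v^THv+\Big(1+\frac2\Delta\Big)\|Cv\|^2 .
\]
Now $(1-\Delta)(1+\Delta/2)\le1-\Delta/2$ and
$(1-\Delta)(1+2/\Delta)\le2/\Delta$. Thus (\ref{lower}) and (\ref{three})
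yield
\[
u^TH_ku\le(1-\Delta)u^THu+be\le\Big(1-\frac\Delta2\Big)v^THv+(2n\gamma+b)e .
\]
Add $\beta$ times the first inequality in (\ref{three}). The resulting
coefficient of $e$ is nonpositive, so
\[
u^TM_ku\le v^TM_{k-1}v-\frac\Delta2\,v^THv .
\]
Finally, $H\ge h_{k-1}I\ge h_{k-1}M_{k-1}/(\beta+1)$, and (\ref{key})
follows. \hfill$\blacksquare$

The total contraction up to time $k$ is measured by
\[
T_k=\sum_{j=1}^k\Delta_jh_{j-1},\qquad T_0=0 .
\]
Since $h_{j-1}\le1$ and $\Delta_j\le\min\{1,\log(\rho_j/\rho_{j-1})\}$, we have
\begin{equation}\label{T}
T_k\le T_{k-1}+1,\qquad T_k\le\log\rho_k .
\end{equation}

\begin{theorem}\label{general}
Under Assumption \ref{A1}, there is a.s.\ a constant $c>0$, depending on the
sample point, such that $\|\Psi(k,0)\|^2=O(e^{-cT_k})$. If Assumption
\ref{A3} also holds, then $c$ can be chosen so that
$\|\err_k\|^2=O(e^{-cT_k})$ as well.
\end{theorem}

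\textbf{Proof.}
Take any $\beta\ge b+2n\gamma$. Iterating (\ref{key}) and using
$1-t\le e^{-t}$, we obtain
\[
\Psi(k,1)^TM_{k-1}\Psi(k,1)\le e^{-cT_{k-1}}M_0 .
\]
Since $\Psi(k,0)=\Psi(k,1)(I-\mu G_0)$, the first claim follows from
(\ref{M}) and (\ref{T}).

Now let Assumption \ref{A3} hold. Then $E(w_{k+1}|\FF_k)=0$, and (\ref{r})
gives, for $k\ge1$,
\[
\sigma_k^2\triangleq E(\|w_{k+1}\|^2|\FF_k)
\le c_0n^2\gamma^2(\rho_k-\rho_{k-1})\rho_k^{\varepsilon-2}.
\]
Therefore, whenever $0\le c<1-\varepsilon$, (\ref{T}) implies
\begin{equation}\label{noise}
\sum_{k=1}^\infty e^{cT_k}\sigma_k^2
\le c_0n^2\gamma^2\sum_{k=1}^\infty
\frac{\rho_k-\rho_{k-1}}{\rho_k^{2-\varepsilon-c}}
\le c_0n^2\gamma^2\int_1^\infty\frac{dt}{t^{2-\varepsilon-c}}<\infty .
\end{equation}
Fix a nonrandom integer $\beta\ge1$, define $M_k$ and $c$ by (\ref{M}), and
put
\[
U_k=e^{cT_{k-1}}\,\err_k^TM_{k-1}\err_k,\qquad k\ge1 .
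\]
The quantities $T_k$, $M_k$, $G_k$ and $\err_k$ are $\FF_k$-measurable. When
$U_{k+1}$ is expanded by (\ref{error}), the cross term therefore has
conditional mean zero, and
\[
E(U_{k+1}|\FF_k)\le
e^{cT_k}\,\err_k^T(I-\mu G_k)M_k(I-\mu G_k)\err_k
+(\beta+1)e^{cT_k}\sigma_k^2 .
\]
On the set $\Omega_\beta=\{\beta\ge b+2n\gamma,\ c<1-\varepsilon\}$, the first
term on the right is at most $U_k$ by (\ref{key}), and the second is summable
by (\ref{noise}). By Lemma \ref{RS}, $U_k$ is bounded a.s.\ on
$\Omega_\beta$. Together with (\ref{M}) and (\ref{T}), this gives
$\|\err_k\|^2=O(e^{-cT_k})$ there. The countably many sets $\Omega_\beta$
cover almost every sample point, which proves the second claim.
\hfill$\blacksquare$

\section{Convergence Rate Under Cooperative Excitation}\label{rate}

The main theorem now needs only a lower bound for $T_k$.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold with $0\le\alpha\le1$. Then there
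is a.s.\ a constant $\delta>0$, depending on the sample point, such that as
$k\to\infty$,
\begin{equation}\label{rates}
\|\Psi(k,0)\|=
\begin{cases}
O\big(\exp\{-\delta(\log\|R_k\|)^{1-\alpha}\}\big),&\alpha<1,\\[2pt]
O\big((\log\|R_k\|)^{-\delta}\big),&\alpha=1 .
\end{cases}
\end{equation}
If Assumption \ref{A3} also holds, then $\|\err_k\|$ satisfies a bound of the
same form. In particular, $\hat\theta^i_k\to\theta$ a.s.\ for every sensor $i$
and all initial estimates.
\end{theorem}

\textbf{Proof.}
By (\ref{r}), $\rho_j/\rho_{j-1}\le n\gamma\,r^{i_1}_j/r^{i_1}_{j-1}$. Hence
$\bar r\triangleq\sup_j\rho_j/\rho_{j-1}$ is finite, and
\[
\log\rho_j-\log\rho_{j-1}\le\frac{\rho_j-\rho_{j-1}}{\rho_{j-1}}
\le\bar r\Delta_j .
\]
Choose an integer $K\ge K_0$ with $\|R_K\|>1$. Since
$\|R_j\|\le\rho_j\le m\lambda_{\max}(P_j)$, Assumption \ref{A2} gives
$h_j\ge1/(mN(\log\rho_j)^\alpha)$ for $j\ge K$. So for $k>K$,
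\[
T_k\ge\frac1{mN\bar r}\sum_{j=K+1}^k
\frac{\log\rho_j-\log\rho_{j-1}}{(\log\rho_{j-1})^\alpha}
\ge\frac1{mN\bar r}\int_{\log\rho_K}^{\log\rho_k}\frac{dt}{t^\alpha}.
\]
Up to an additive constant, the integral equals
$(\log\rho_k)^{1-\alpha}/(1-\alpha)$ if $\alpha<1$, and $\log\log\rho_k$ if
$\alpha=1$. As $\rho_k\ge\|R_k\|\to\infty$, Theorem \ref{general} gives all
the claims. \hfill$\blacksquare$

\begin{remark}
Take $\alpha=1/3$. Then $\Psi(k,0)\to0$ with no assumption on the noise,
which is Theorem 3.2 of \cite{GL}. The strong consistency is Corollary 3.1 of
\cite{GL}. The bound (\ref{rates}) for $\err_k$ implies
$\|\err_k\|=O((\log\|R_k\|)^{-\delta_1})$ for \emph{every} $\delta_1>0$,
whereas Theorem 4.1 of \cite{GL} asserts this for some $\delta_1>0$.
\end{remark}

\begin{remark}
If $n=1$, then $\LL=0$, so Lemma \ref{gain} and all that follows hold for
every $\mu\in(0,1]$. The choice $\mu=1$ is the standard SG algorithm. Adding
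$I_m/m$ to the information matrix does not increase its condition number.
Thus $\Psi(k,0)\to0$ on every sample path on which $r_k\to\infty$,
$r_k=O(r_{k-1})$ and that condition number is $O(\log r_k)$. This is the
case $\alpha=1$ of the Chen--Guo conjecture, which is not covered by
\cite[Theorem 6]{YZ}.
\end{remark}

\section{An Example}\label{example}

Failure for $\alpha>1$ was shown for one sensor in \cite{CG86}. The following
example exhibits it on any network, and also gives lower bounds for the rates.

\begin{example}
Take any connected graph, step sizes with $\mu(1+4\nu)\le1$, dimension $m=2$,
zero noise and $\alpha\ge0$. Let $e_1,e_2$ be the coordinate vectors. For
every $i$, put $\varphi^i_0=0$ and
\[
\varphi^i_k=e_1\quad(k\text{ odd}),\qquad
\varphi^i_k=(\log k)^{-\alpha/2}e_2\quad(k\ge2\text{ even}).
\]
All $r^i_k$ equal one number $r_k$ of order $k$. The matrix $P_k$ is diagonal,
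with entries of orders $k$ and $k(\log k)^{-\alpha}$. Hence Assumptions
\ref{A1}--\ref{A3} hold with exponent $\alpha$.

Let $\err_0=v=\col\{e_2,\dots,e_2\}$. Since $\LL v=0$, we have $G_jv=g_jv$,
where $g_j=1/(r_j(\log j)^\alpha)<1$ for even $j\ge2$, and $g_j=0$ otherwise.
So for some constant $B>0$,
\[
\frac{\|\err_k\|}{\|v\|}=\prod_{j<k}(1-\mu g_j)
\ge\exp\Big\{-\frac\mu{1-\mu}\sum_{j<k}g_j\Big\}
\ge\exp\Big\{-B\sum_{j=2}^k\frac1{j(\log j)^\alpha}\Big\}.
\]
If $\alpha>1$, the error stays bounded away from zero. If $\alpha\le1$, this
lower bound has the form (\ref{rates}) with a different value of $\delta$.
\end{example}

\section{Concluding Remarks}\label{concl}

In the norm defined by $\beta I+H_k$, the distributed SG recursion contracts
by an explicit factor at each step. This gives the consistency theorem and the
rate of \cite{GL}, and extends them to the largest possible exponent. Lemma
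\ref{contract} uses the algorithm only through (\ref{upper}) and
(\ref{lower}), so it applies to any symmetric gain satisfying these two
inequalities. It would be interesting to find an analogue for directed graphs,
where the gain is in general not symmetric.

\appendix[The Consistency Criterion]

We recover \cite[Theorem 3.1]{GL}, in which different initial values are run
on the same data. Since $r^i_0=1$, the step $k=0$ is not normalized, and we
require $I-\mu G_0$ to be invertible. Under the step-size condition below,
this is automatic if all $\|\varphi^i_0\|\le1$, a normalization that is
implicit in \cite[Lemma 3.1]{GL}.

\begin{theorem}
Let Assumptions \ref{A1} and \ref{A3} hold, let $\mu(1+4\nu)<1$, and let
$I-\mu G_0$ be invertible. Then $\err_k\to0$ a.s.\ for every initial value if
and only if $\Psi(k,0)\to0$ a.s.
\end{theorem}

\textbf{Proof.}
Two solutions of (\ref{error}) differ by $\Psi(k,0)$ applied to the difference
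of their initial values. This proves necessity.

Conversely, suppose that $\Psi(k,0)\to0$. The proof of (\ref{upper}) shows
that $\|\mu G_k\|<1$ for $k\ge1$. Hence, for each fixed $s\ge1$,
$\Psi(k,s)=\Psi(k,0)\Psi(s,0)^{-1}\to0$. Put
$\zeta_k=\err_k-\Psi(k,s)\err_s$ for $k\ge s$. Then
\[
\limsup_k\|\err_k\|\le\sup_{k\ge s}\|\zeta_k\|,\qquad\zeta_s=0,\qquad
E(\|\zeta_{k+1}\|^2|\FF_k)\le\|\zeta_k\|^2+\sigma_k^2 .
\]
For $\eta>0$, let $\tau=\inf\{k\ge s:\sum_{j=s}^k\sigma_j^2>\eta^2\}$. The
process
\[
\|\zeta_{k\wedge\tau}\|^2+\eta^2-\sum_{s\le j<k\wedge\tau}\sigma_j^2,
\qquad k\ge s,
\]
is a nonnegative supermartingale starting at $\eta^2$. The maximal inequality
gives
\[
\mathbb P\Big(\limsup_k\|\err_k\|^2>\eta\Big)
\le\eta+\mathbb P\Big(\sum_{j\ge s}\sigma_j^2>\eta^2\Big).
\]
By (\ref{noise}) with $c=0$, the last probability tends to zero as
$s\to\infty$. Letting $\eta\to0$ proves sufficiency. \hfill$\blacksquare$

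\end{document}
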